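# The self-consistent-field iteration for MAXBET converges from every starting point for generic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MAXBET problem maximizes $\mathrm{tr}(X^TAX)$ over a product of $m\ge2$ Stiefel manifolds of $\ell$-frames. Its self-consistent-field (SCF) iteration is known to converge if some accumulation point is isolated and satisfies an eigenvalue gap condition and a rank condition. We remove all three assumptions for generic data. Let $A$ be a generic symmetric matrix, or let $A=SS^T$ for a generic data matrix $S$ with at least $4m\ell^2$ columns. Then the unmodified iteration, with exact eigenspaces, converges linearly from every starting point to a KKT point that satisfies the SCF necessary conditions for global optimality. For generic symmetric $A$, the limit is a local maximizer for almost every starting point. Some restriction on $A$ is needed: for a certain $10\times10$ matrix and an open set of starting points, every step is uniquely determined and no accumulation point is a KKT point. Finally, we give a safeguarded iteration that converges to a point satisfying the same necessary conditions for every symmetric $A$ and every starting point.

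**Keywords** MAXBET · Nonlinear eigenvalue problem · Self-consistent-field iteration · Stiefel manifold · Global convergence

**Mathematics Subject Classification** 90C20 · 90C26 · 65F15 · 65K05

## 1 Introduction

The subject of this paper is the MAXBET problem
$$\max_{X\in\mathcal M}\{f(X):=\mathrm{tr}(X^TAX)\},\qquad \mathcal M=\{X=[X_1;\dots;X_m]\mid X_i\in\mathbb O^{n_i\times\ell}\}.\tag{1}$$
Here $m\ge2$, $\mathbb O^{n_i\times\ell}$ is the set of $n_i\times\ell$ matrices with orthonormal columns, $n=\sum n_i$, and $A=[A_{ij}]\in\mathbb R^{n\times n}$ is symmetric. The problem comes from multi-view canonical correlation analysis [15, 16]. There $A=SS^T$ for a data matrix $S=[S_1;\dots;S_m]\in\mathbb R^{n\times p}$, and the number $p$ of samples is often much smaller than $n$.

Building on [18], Ma, Shen, Wang, Zhang and Li [10] recast (1) as $m$ coupled eigenvector-dependent eigenvalue problems and proposed a Gauss–Seidel SCF iteration. Their convergence theorem [10, Theorem 7] assumes an eigenvalue gap and a full rank condition at an accumulation point. It concludes that this point satisfies two necessary conditions for global optimality. If the accumulation point is also isolated, the whole sequence converges. All three assumptions concern the unknown outcome of the computation.

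For a single Stiefel manifold, Li [6] gives a general SCF theory and Lu and Li [9] determine local rates. For several blocks, recent analyses of related alternating methods still assume full rank, or nonzero block gradients, at an accumulation point [7, Theorem 4.1], [11, Theorem 5.1]. Such assumptions are usually avoided by changing the method. Won, Zhou and Lange [17] show that classical block ascent can oscillate through the choices made in a rank-deficient SVD, and prove that a proximal variant converges to a KKT point. Hu and Ye [4] prove convergence, linear for generic data, of a modified alternating polar decomposition method for tensors. Solari [14] safeguards a polar iteration for sparse PCA.

We prove the following.

1. Let $A$ be generic, or let $A=SS^T$ with $S$ generic and $p\ge\min\{n,4m\ell^2\}$. Then the *unmodified* iteration of [10] converges linearly from *every* starting point, however ties are broken. At most $C\log(1/\varepsilon)$ iterates have gradient norm above $\varepsilon$, where $C$ does not depend on the starting point (Theorem 3).
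2. For generic $A$ and almost every starting point, the limit is a local maximizer (Theorem 4).
3. For a special $A$, the iteration fails to approach any KKT point from an open set of starting points, although no ties occur (Theorem 5).
4. A safeguarded iteration attains the full conclusion of [10, Theorem 7] for every $A$ and every starting point (Theorem 6).

Item 3 shows where the difficulty in item 1 lies. Accumulation points need not be KKT points, so generic properties of KKT points say nothing about them. We study instead entire sweeps along which $f$ is constant, and show by a dimension count that for generic data such a sweep cannot move.

Section 2 recalls the iteration and computes the gain of one step. Section 3 treats sweeps without gain, and Section 4 derives the convergence theorems. Section 5 contains the counterexample and Section 6 the safeguard. Section 7 concludes.

**Notation.** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. $\mathcal R(B)$ is the column space of $B$, and $\mathrm{sym}(B)$ and $\mathrm{skew}(B)$ are its symmetric and skew-symmetric parts. The relations $B\succ0$ and $B\succeq0$ include symmetry. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. A *dominant basis* of a symmetric matrix is an orthonormal eigenbasis matrix for its $\ell$ largest eigenvalues. If $U$ has orthonormal columns, $[U,U_\perp]$ is orthogonal. We put
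$$D=n(n+1)/2,\qquad \omega=\ell(\ell-1)/2.$$
A property holds for *generic* $A$ (or $S$) if it holds outside the zero set of a nonzero polynomial in the entries. It then holds on an open dense set of full measure.

## 2 Optimality conditions and the SCF iteration

Let $A_i$ be the $i$th block row of $A$, and define
$$G_i(X)=\sum_{j\ne i}A_{ij}X_j,\qquad \Gamma_i(X)=X_i^TG_i(X),\qquad E_i(X)=A_{ii}+G_i(X)X_i^T+X_iG_i(X)^T.$$
The Riemannian gradient $g(X)$ has blocks $g_i(X)=2[A_iX-X_i\,\mathrm{sym}(X_i^TA_iX)]$. This is twice the orthogonal projection of $A_iX$ onto the tangent space at $X_i$. The projection annihilates $X_iP$ for every symmetric $P$. By Ky Fan's principle,
$$\eta_i(X):=\sum_{j=1}^\ell\lambda_j(E_i(X))-\mathrm{tr}(X_i^TE_i(X)X_i)\ge0,$$
with equality exactly when $X_i$ is a dominant basis of $E_i(X)$.

We call $X$ an *SCF point* if
$$\eta_i(X)=0\quad\text{and}\quad\Gamma_i(X)\succeq0\qquad(1\le i\le m).$$
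Every global maximizer is an SCF point, and every SCF point is a KKT point [10, Theorems 1, 2 and 4]. The gap and rank assumptions of [10, Theorem 7] read
$$\xi_i(X):=\lambda_\ell(E_i(X))-\lambda_{\ell+1}(E_i(X))>0,\qquad \mathrm{rank}\,\Gamma_i(X)=\ell\qquad(1\le i\le m),\tag{2}$$
where $\xi_i=+\infty$ if $n_i=\ell$.

> **Algorithm 1** (basic SCF iteration [10]). Given $X^{(0)}\in\mathcal M$, obtain $X^{(k+1)}$ from $X^{(k)}$ by performing steps $i=1,\dots,m$ in turn.
>
> *Step $i$.* At the current point $X$, replace $X_i$ by a dominant basis $Y_i$ of $E_i(X)$ such that $\Sigma_i:=Y_i^TG_i(X)\succeq0$.

One obtains $Y_i$ by multiplying any dominant basis $\widehat Y$ by an orthogonal polar factor of $\widehat Y^TG_i(X)$. If $Y_i$ is not unique, any choice is allowed.

A *sweep* is a pair $(X,Y)$ such that steps $1,\dots,m$ can lead from $X$ to $Y$. Its $i$th step starts at
$$X^{[i]}=[Y_1;\dots;Y_{i-1};X_i;\dots;X_m].$$
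The defining conditions are closed, so the set of sweeps is compact.

The next lemma turns the monotonicity estimate of [10, Theorem 6] into an identity.

**Lemma 2.1** *If step $i$ leads from $X$ to $X'$ and $\Delta=Y_i-X_i$, then*
$$f(X')-f(X)=\eta_i(X)+\mathrm{tr}(\Delta\Sigma_i\Delta^T),\qquad \|g_i(X')\|\le4\|G_i(X)\|_2\|\Delta\|.\tag{3}$$
*Moreover, there is $c_1>0$ such that every sweep $(X,Y)$ satisfies*
$$\|g(X)\|\le c_1\|Y-X\|.\tag{4}$$

*Proof* Write $E=E_i(X)$ and $G=G_i(X)$. We have
$$f(X')-f(X)=\mathrm{tr}(Y_i^TA_{ii}Y_i)+2\,\mathrm{tr}\,\Sigma_i-\mathrm{tr}(X_i^TEX_i),$$
$$\mathrm{tr}(Y_i^TEY_i)=\mathrm{tr}(Y_i^TA_{ii}Y_i)+2\,\mathrm{tr}(\Sigma_iX_i^TY_i).$$
The gain is therefore $\eta_i(X)+2\,\mathrm{tr}(\Sigma_i(I-X_i^TY_i))$. The identity follows from $2\,\mathrm{sym}(I-X_i^TY_i)=\Delta^T\Delta$.

Next, $EY_i=Y_i\Psi$ with $\Psi$ symmetric. This can be rearranged as
$$A_iX'=Y_i(\Psi-\Sigma_i)+\Delta\Sigma_i+G\Delta^TY_i.$$
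Projecting onto the tangent space at $Y_i$ gives the inequality in (3). Since $g$ is Lipschitz on $\mathcal M$, (4) follows. □

A sweep with $f(Y)=f(X)$ will be called a *stall*. It is *singular* if some $\Sigma_i$ is singular. Identity (3) gives the following description.

**Corollary 2.1** *A sweep is a stall if and only if, for every $i$, $X_i$ is a dominant basis of $E_i(X^{[i]})$ and $(Y_i-X_i)\Sigma_i=0$. In a nonsingular stall, $Y=X$ is an SCF point and $\Gamma_i(X)\succ0$ for all $i$.*

## 3 Stalls for generic data

We use two facts about semialgebraic sets [2, Sections 2.8 and 9.3].

- Suppose a semialgebraic map sends $\mathcal P$ onto $\mathcal B$ and all its fibres have dimension at most (respectively, at least) $e$. Then $\dim\mathcal P$ is at most (respectively, at least) $\dim\mathcal B+e$.
- A semialgebraic subset of $\mathbb R^N$ has measure zero if and only if its dimension is less than $N$. In that case it lies in the zero set of a nonzero polynomial.

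Subspaces are identified with their orthogonal projectors.

### 3.1 Generic symmetric matrices

**Theorem 1** *A generic symmetric matrix $A$ has no singular stall.*

*Proof* For a stall $(X,Y)$ define
$$\mathcal V_i=\ker\Sigma_i,\qquad \mathcal I_i=\mathcal R(X_i)\cap\mathcal R(Y_i),\qquad \mathcal U_i=\mathcal R(X_i)+\mathcal R(Y_i).$$
Denote their dimensions by $r_i$, $\ell-q_i$ and $\ell+q_i$. By Corollary 2.1, $X_i$ and $Y_i$ agree on $\mathcal V_i^\perp$. We call $(X,Y,\mathcal V_1,\dots,\mathcal V_m)$ the *configuration* of the stall.

Fix the integers $r_i,q_i$, with $r:=\sum r_i\ge1$. Let $\mathcal P$ be the semialgebraic set of pairs formed by a matrix $A$ and the configuration of one of its stalls with these integers. It suffices to show that the projection of $\mathcal P$ to the matrices has dimension less than $D$. Every nonempty fibre of this projection has dimension at least $\omega$, because $(XQ,YQ)$ is again such a stall for all $Q\in\mathbb O^{\ell\times\ell}$.

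*The configurations.* We choose $\mathcal R(Y_i)$, then $\mathcal I_i$, then $\mathcal R(X_i)$. This takes
$$a_i:=\ell(n_i-\ell)+q_i(\ell-q_i)+q_i(n_i-\ell)$$
parameters. We then choose the basis $Y_i$, the subspace $\mathcal V_i$, and the restriction of $X_i$ to $\mathcal V_i$. The last is an isometry between two known $r_i$-dimensional spaces. These choices take at most
$$b_i:=\omega+r_i(\ell-r_i)+\tbinom{r_i}2$$
parameters. So the configurations form a set of dimension at most $\sum(a_i+b_i)$. We now fix one and count linear conditions on $A$.

*The diagonal blocks.* Put $E_i=E_i(X^{[i]})$ and $\lambda=\lambda_\ell(E_i)$. Both $\mathcal R(X_i)$ and $\mathcal R(Y_i)$ contain all eigenvectors for eigenvalues above $\lambda$, and both lie in the span of the eigenvectors for eigenvalues at least $\lambda$. Hence
$$E_i\mathcal I_i\subseteq\mathcal I_i,\qquad E_i\text{ acts as a scalar on }\mathcal U_i\cap\mathcal I_i^\perp,\tag{5}$$
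the scalar being $\lambda$. The symmetric matrices satisfying (5) form a subspace. Its codimension is $a_i$ if $q_i=0$, and otherwise
$$(\ell+q_i)(n_i-\ell-q_i)+2q_i(\ell-q_i)+q_i(2q_i+1)-1=a_i+q_i-1\ge a_i .$$
Once the off-diagonal blocks of $A$ are fixed, $E_i$ is a translate of $A_{ii}$. So (5) imposes at least $a_i$ independent conditions on $A_{ii}$.

*The off-diagonal blocks.* Let $\mathbb S_i$ be the space of symmetric $\ell\times\ell$ matrices that annihilate $\mathcal V_i$. Its codimension in $\mathbb R^{\ell\times\ell}$ is $b_i+r_i$. We have
$$Y_i^TG_i(X^{[i]})\in\mathbb S_i\qquad(1\le i\le m).\tag{6}$$
These are $\sum(b_i+r_i)-\nu$ independent conditions on the off-diagonal blocks. Here $\nu$ is the dimension of the space of tuples $(K_1,\dots,K_m)$ such that $K_i\perp\mathbb S_i$ and $\sum_i\langle K_i,Y_i^TG_i(X^{[i]})\rangle$ vanishes identically in $A$. For $i<j$, the coefficient of $A_{ij}$ in this sum is $Y_i(K_iX_j^T+K_j^TY_j^T)$. Thus
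$$X_jK_i^T+Y_jK_j=0\qquad(i<j).\tag{7}$$
Taking $j=m$ shows that $K_1=\dots=K_{m-1}=:K$, and that $K$ determines $K_m$.

Adding the three counts gives $\dim\mathcal P\le D+\max\nu-r$. It is therefore enough to prove $\nu<\omega+r$. We do so in the first two cases below, and refine the count in the third.

*Case 1: some $r_i=0$.* Then $K_i$ is skew-symmetric. If $i<m$, then $K=K_i$. If $i=m$, then $X_m=Y_m$ and (7) gives $K=-K_m^T$. In both situations $K$ is skew-symmetric, so $\nu\le\omega$.

*Case 2: all $r_i\ge1$ and $m\ge3$.* By (7) with $(i,j)=(1,2)$, $K$ is fixed by the linear operator
$$K\mapsto-Y_2^TX_2K^T$$
on $\mathbb R^{\ell\times\ell}$. This operator has norm at most one and trace $-\mathrm{tr}(Y_2^TX_2)$. Computing the trace in an orthonormal basis that contains $\nu$ fixed vectors gives
$$\nu-(\ell^2-\nu)\le-\mathrm{tr}(Y_2^TX_2)\le-\ell+2r_2 .$$
The second inequality holds because $X_2=Y_2$ on $\mathcal V_2^\perp$. Hence $\nu\le\omega+r_2<\omega+r$.

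*Case 3: all $r_i\ge1$ and $m=2$.* The symmetric matrices $\Sigma_1=Y_1^TA_{12}X_2$ and $\Sigma_2=Y_1^TA_{12}Y_2$ agree on $\mathcal V_2^\perp$. So $\mathcal R(\Sigma_2)\subseteq\mathcal R(\Sigma_1)$, that is, $\mathcal V_1\subseteq\mathcal V_2$. In the count of configurations we may therefore replace $b_1$ by
$$\omega+r_1(r_2-r_1)+\tbinom{r_1}2\le\omega+\tbinom{r_2}2 .$$
From (6) we keep only the $b_2+r_2$ conditions with $i=2$. They are independent because $A_{21}\mapsto Y_2^TA_{21}Y_1$ is onto. This gives
$$\dim\mathcal P\le D+\omega+\tbinom{r_2}2-r_2 .$$
We may also replace $Y_2$ by $Y_2R$, for any orthogonal $R$ that is the identity on $\mathcal V_2^\perp$. The result is a stall of the same matrix with the same integers. The fibres over $A$ thus have dimension at least $\omega+\binom{r_2}2$, and the projection has dimension at most $D-r_2<D$. □

### 3.2 Generic data matrices

For $p<n$ the matrices $SS^T$ form a null set, so Theorem 1 does not apply to them.

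**Theorem 2** *If $p\ge\min\{n,4m\ell^2\}$, then $A=SS^T$ has no singular stall for generic $S\in\mathbb R^{n\times p}$.*

*Proof* If $p\ge n$, the image of $S\mapsto SS^T$ has interior points. A nonzero polynomial in $A$ then gives a nonzero polynomial in $S$, and Theorem 1 applies.

Now let $p\ge4m\ell^2$. We consider only those $S$ for which every $S_i$ has rank $\min\{n_i,p\}$, and keep the notation of the previous proof. Let $U_i=[X_i,U_i']$ be an orthonormal basis of $\mathcal U_i$, with $d_i=\ell+q_i\le2\ell$ columns. Put
$$U=\mathrm{diag}(U_1,\dots,U_m),\qquad H=S^TU .$$

*Stalls for which $H$ has full column rank.* For a fixed configuration, (5) and (6) involve $A$ only through
$$(U^TAU,\ U_\perp^TAU)=(H^TH,\ U_\perp^TSH).$$
The matrices $H$ and $U_\perp^TS$ are linear coordinates for $S$. Where $H$ has full column rank, the displayed pair is a submersion onto the space of pairs with symmetric first entry. So (5) and (6) have the same codimension in $S$ as they had in $A$. The rotations used to bound the fibres do not change $\mathcal R(U)$. The proof of Theorem 1 therefore applies, with $np$ in place of $D$.

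*Stalls for which $H$ is rank deficient.* To choose $(X_i,Y_i)$ we choose $\mathcal U_i$ and two $\ell$-frames in it. This takes at most $d_i(n_i-d_i)+3\ell^2-\ell$ parameters. Fix $(X,Y)$, and use $H$ and the matrices $S_i'=U_{i,\perp}^TS_i$ as coordinates for $S$. Rank deficiency of $H$ has codimension at least $p-2m\ell+1$. By (5) we have $U_{i,\perp}^TE_iU_i=0$, which reads
$$S_i'W_i=0,\qquad W_i:=[S^TX^{[i]},\ S_i^TU_i']\in\mathbb R^{p\times d_i}.\tag{8}$$
The matrix $W_i$ is determined by $H$.

We claim that $W_i$ has rank $d_i$ if $n_i>\ell$. On $\mathcal R(X_i)^\perp$ the quadratic forms of $E_i$ and $S_iS_i^T$ coincide, and the eigenvalues of $E_i$ there are at most $\lambda=\lambda_\ell(E_i)$. If $\lambda\le0$, then $S_i^T$ would vanish on $\mathcal R(X_i)^\perp$, contrary to $\mathrm{rank}\,S_i>\ell$. So $\lambda>0$. Moreover,
$$U_i^TS_iW_i=\begin{bmatrix}\Lambda&*\\0&\lambda I\end{bmatrix},\qquad \mathrm{sym}(\Lambda)=\tfrac12X_i^T(A_{ii}+E_i)X_i\succeq\tfrac\lambda2I .$$
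This matrix is nonsingular, which proves the claim.

Thus (8) imposes $d_i(n_i-d_i)$ independent conditions on $S_i'$. For $n_i=\ell$ this number is zero and there is nothing to check. The triples $(S,X,Y)$ under consideration form a set of dimension at most
$$np+m(3\ell^2-\ell)-(p-2m\ell+1)<np .$$
Hence they do not occur for generic $S$. □

### 3.3 Regular matrices

The group $\mathbb O^{\ell\times\ell}$ acts freely on $\mathcal M$ by $X\mapsto XQ$ and preserves $f$. So $f$ descends to a compact quotient manifold $\overline{\mathcal M}$. A KKT point is *nondegenerate* if the Hessian on $\overline{\mathcal M}$ is nonsingular there. We call $A$ *regular* if it has no singular stall and all its SCF points are nondegenerate.

**Lemma 3.1** *A generic symmetric $A$ is regular. So is $SS^T$ for generic $S\in\mathbb R^{n\times p}$, provided that $p\ge\min\{n,4m\ell^2\}$.*

*Proof* We use the parametric transversality theorem [3, Chapter 3]. It implies that if the derivative of the gradient with respect to a parameter is onto at every critical point, then all critical points are nondegenerate for almost every parameter.

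Let $Z$ be tangent to $\mathcal M$ at $X$ and orthogonal to all variations of $g(X)$ with respect to $A$. Then $ZX^T+XZ^T=0$. Multiplying by $X$ gives $Z=XK$ for some $K$, and tangency makes $K$ skew-symmetric. Hence $Z$ is zero on $\overline{\mathcal M}$, and the derivative is onto.

For the parameter $S$ we work on the open set of $(S,X)$ where $X^TS$ has rank $\ell$. The orthogonality condition is now $(ZX^T+XZ^T)S=0$. Multiplying by a right inverse of $X^TS$ again gives $Z=XK$. If there is no singular stall, this open set contains every SCF point $X$. Indeed $(X,X)$ is a stall, so
$$X^TSS^TX=\sum_i\big(X_i^TA_{ii}X_i+\Gamma_i(X)\big)\succ0 .$$

The exceptional parameter sets are null and semialgebraic. Theorems 1 and 2 complete the proof. □

## 4 Convergence analysis of the SCF iteration

### 4.1 Convergence from every starting point

Let $A$ be regular. Its SCF points form a nonempty closed set of nondegenerate critical points in $\overline{\mathcal M}$, so they make up finitely many orbits. Let $\mathcal C$ be the finite set of their objective values.

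**Lemma 4.1** *If $A$ is regular, there is $\gamma\in(0,1)$ such that every sweep satisfies*
$$f(Y)-f(X)\ge\gamma\big(\|Y-X\|^2+\mathrm{dist}(f(X),\mathcal C)\big).\tag{9}$$

*Proof* Otherwise there is a sequence of sweeps violating (9) with constants $\gamma\to0$. Their gains tend to zero, so a subsequence converges to a stall. By Corollary 2.1 this stall is $(X_*,X_*)$ for an SCF point $X_*$, and its matrices $\Sigma_i$ are positive definite.

By (3), all sweeps near it satisfy $f(Y)-f(X)\ge\sigma\|Y-X\|^2$ for some $\sigma>0$. By nondegeneracy and (4), they also satisfy
$$|f(X)-f(X_*)|\le c\|g(X)\|^2\le cc_1^2\|Y-X\|^2$$
for some $c$. So (9) holds near this stall with a fixed constant, a contradiction. □

**Theorem 3** *Let $A$ be regular. In particular, $A$ may be a generic symmetric matrix, or $A=SS^T$ with $S\in\mathbb R^{n\times p}$ generic and $p\ge\min\{n,4m\ell^2\}$. There are $\rho\in(0,1)$ and $C>0$, depending only on problem (1), such that every sequence generated by Algorithm 1 has the following properties.*

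1. *It converges to an SCF point $X$ with $\Gamma_i(X)\succ0$ for all $i$, and $\|X^{(k)}-X\|=O(\rho^k)$.*
2. *For $0<\varepsilon\le1/2$, at most $C\log(1/\varepsilon)$ indices $k$ satisfy $\|g(X^{(k)})\|>\varepsilon$.*

*Proof* The values $f_k=f(X^{(k)})$ increase to a limit $f_*$, and (9) shows that $f_*\in\mathcal C$. For large $k$ we therefore have $\mathrm{dist}(f_k,\mathcal C)=e_k:=f_*-f_k$. Then (9) gives
$$e_{k+1}\le(1-\gamma)e_k,\qquad\|X^{(k+1)}-X^{(k)}\|^2\le e_k/\gamma .$$
So the sequence converges with $\rho=\sqrt{1-\gamma}$. Its limit $X$ gives a stall $(X,X)$, and Corollary 2.1 completes item 1.

For item 2, let $w(t)=(\varepsilon/c_1)^2+\mathrm{dist}(t,\mathcal C)$. If $\|g(X^{(k)})\|>\varepsilon$, then $f_{k+1}-f_k\ge\gamma w(f_k)$ by (4) and (9). Since $w$ is 1-Lipschitz,
$$\int_{f_k}^{f_{k+1}}\frac{dt}{w(t)}\ge\log(1+\gamma).$$
These intervals do not overlap. The integral of $1/w$ over $[\min f,\max f]$ is at most
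$$2|\mathcal C|\log\big(1+c_1^2(\max f-\min f)/\varepsilon^2\big).$$
Dividing by $\log(1+\gamma)$ gives the claim. □

**Remark 1** Centering $p+1$ samples produces $SS^T$, where $S\in\mathbb R^{n\times p}$ is a surjective linear image of the raw data. So Theorem 3 applies almost surely to $4m\ell^2+1$ or more centered samples whose raw values have a joint density, whatever the number of features.

**Remark 2** Suppose that each exact sweep is followed by any move that does not decrease $f$, such as the subspace acceleration of [10, Section 6]. For regular $A$, (4) and (9) still give
$$f_{k+1}-f_k\ge\gamma\big(c_1^{-2}\|g(X^{(k)})\|^2+\mathrm{dist}(f_k,\mathcal C)\big).$$
Hence the objective values and gradients converge linearly, and item 2 remains true.

### 4.2 Convergence to a local maximizer

The saddle avoidance argument of [5] requires a local diffeomorphism. As in [12], it is enough that preimages of null sets be null. For $\ell\ge2$ even this fails on $\mathcal M$, because a step with $\Sigma_i\succ0$ ends in
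$$\mathcal N_i=\{X\in\mathcal M\mid\Gamma_i(X)\succ0\}.$$
This is a submanifold of codimension $\omega$. Indeed, moving $X_i$ in the direction $X_iK$, with $K$ skew-symmetric, changes $\mathrm{skew}(\Gamma_i)$ at the rate $-(K\Gamma_i+\Gamma_iK)/2$, which is an invertible function of $K$. We therefore measure null sets within the manifolds $\mathcal N_i$, with indices taken modulo $m$.

Let $\Omega_i$ be the open set of $X$ such that $\xi_i(X)>0$ and $\widehat Y^TG_i(X)$ is nonsingular for a dominant basis $\widehat Y$ of $E_i(X)$. On it, step $i$ is a smooth single-valued map $T_i:\Omega_i\to\mathcal N_i$, and $T_i(XQ)=T_i(X)Q$.

**Lemma 4.2** *For generic symmetric $A$, the following hold for all $i$.*

1. *Every SCF point $X$ has $\xi_i(X)>0$.*
2. *Let $\mathcal N$ be $\mathcal M$ or $\mathcal N_{i-1}$. Almost every point of $\mathcal N$ lies in $\Omega_i$. If $\mathcal Z$ is null in $\mathcal N_i$, then $\mathcal N\cap T_i^{-1}(\mathcal Z)$ is null in $\mathcal N$.*

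*Proof* For item 1, let $n_i>\ell$ and fix $X$. By the proof of Lemma 3.1, the matrices $A$ for which $X$ is a KKT point form a linear space of codimension $\dim\mathcal M-\omega$. On this space consider the resultant of the characteristic polynomials of $X_i^TE_i(X)X_i$ and $X_{i,\perp}^TE_i(X)X_{i,\perp}$. It vanishes if $X$ is an SCF point with $\xi_i(X)=0$. It does not vanish at $A=XX^T$, which lies in the space and gives $E_i(X)=(2m-1)X_iX_i^T$. So the offending pairs $(A,X)$ form a set of dimension at most $D+\omega-1$. Its nonempty fibres over $A$ have dimension at least $\omega$, and item 1 follows.

For item 2, we show that $T_i|_{\mathcal N}$ is defined and is a submersion almost everywhere. This suffices, since preimages of null sets under a submersion are null. Write $G=G_i(X)$. On the tangent space at $X_i$, define
$$\mathcal L(Z)=\big(\widehat Y_\perp^T(GZ^T+ZG^T)\widehat Y,\ \ \mathrm{skew}(X_{i-1}^TA_{i-1,i}Z)\big).$$
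The domain and target of $\mathcal L$ both have dimension $\ell(n_i-\ell)+\omega$.

The map $T_i$ leaves the other blocks unchanged. So a vector in the kernel of its derivative has only an $i$th block $Z$. Differentiating the eigenspace equation shows that the first component of $\mathcal L(Z)$ is zero. If the vector is tangent to $\mathcal N_{i-1}$, the second component is zero too. Consequently, when $\mathcal L$ is invertible, the kernel has dimension at most $\omega$ on $\mathcal M$ and is trivial on $\mathcal N_{i-1}$. In both cases $T_i|_{\mathcal N}$ is a submersion.

Call $(A,X)$ *bad* if $X\notin\Omega_i$ or $\mathcal L$ is singular. Fix $X$, and let $\mathbb A$ be the linear space of all choices of off-diagonal blocks. When $\mathcal N=\mathcal N_{i-1}$, we restrict $\mathbb A$ by the $\omega$ independent conditions $\mathrm{skew}(\Gamma_{i-1}(X))=0$.

Regard $[\widehat Y,\widehat Y_\perp]$ for the moment as a free variable in $SO(n_i)$. Then $\det(\widehat Y^TG)\det\mathcal L$ is analytic on the connected manifold $\mathbb A\times SO(n_i)$. Whether it vanishes depends on $[\widehat Y,\widehat Y_\perp]$ only through $\mathcal R(\widehat Y)$. It is nonzero for $A_{jk}=X_jX_k^T$ and $\widehat Y=X_iQ$, because then
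$$G=(m-1)X_i,\qquad\mathcal L(Z)=\big((m-1)\widehat Y_\perp^TZQ,\ X_i^TZ\big).$$
So for almost every element of $\mathbb A$, it vanishes only on a null set of subspaces $\mathcal R(\widehat Y)$.

As $A_{ii}$ varies, $E_i(X)$ runs through all symmetric matrices. Almost all of these have simple spectrum. By orthogonal invariance of Lebesgue measure, almost all have their dominant eigenspace outside a given null set. Hence for each $X$, the bad matrices form a null semialgebraic subset of the relevant linear space.

The bad pairs with $X\in\mathcal N$ thus form a set of dimension at most $D-1+d$, where $d=\dim\mathcal M$ or $d=\dim\mathcal M-\omega$ is the dimension of $\mathcal N$. For generic $A$ its fibre has dimension less than $d$. □

**Theorem 4** *Let $A$ be a generic symmetric matrix. The limit of every sequence generated by Algorithm 1 satisfies (2). For almost every $X^{(0)}\in\mathcal M$, the limit is a local maximizer of (1), and its Hessian on $\overline{\mathcal M}$ is negative definite.*

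*Proof* The first assertion follows from Theorem 3 and Lemma 4.2.

Let $X_*$ be an SCF point whose Hessian on $\overline{\mathcal M}$ is not negative definite. It lies in every $\Omega_i$. So near its orbit the sweep induces a smooth map $T$ on $\overline{\mathcal M}$. Take a chart centered at this orbit in which the image of $\mathcal N_m$ is a linear subspace $\mathbb L$. Let $J$ be the derivative of $T$ at $0$, and let $h$ be the quadratic part of $f$.

By (4), (9) and nondegeneracy, $f(Tx)-f(x)\ge c\|x\|^2$ near $0$ for some $c>0$. Hence
$$h(Jz)\ge h(z)+c\|z\|^2\quad\text{for all }z.$$
Since $T$ is $C^1$, there is a ball $B$ about $0$ such that
$$h(Tx-Ty)\ge h(x-y)\qquad(x,y\in B).$$
By nondegeneracy, some $z$ has $h(z)>0$. Replacing $z$ by $Jz$, we may assume $z\in\mathbb L$.

Let $\mathcal W$ be the Borel set of points of $\mathbb L\cap B$ whose iterates stay in $B$ and tend to $0$. For $x,y\in\mathcal W$,
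$$h(x-y)\le\lim_k h(T^kx-T^ky)=0 .$$
So each line parallel to $z$ meets $\mathcal W$ at most once. By Fubini's theorem, $\mathcal W$ is null in $\mathbb L$.

Lift $\mathcal W$ to $\mathcal N_m$, and take the union over the finitely many orbits of this kind. This gives a null set $\mathcal Z\subset\mathcal N_m$, which every sequence converging to one of these orbits eventually enters. Now apply Lemma 4.2(2) inductively in the number of steps. For almost every $X^{(0)}$, each step $i$ starts in $\Omega_i$ and no $X^{(k)}$ with $k\ge1$ lies in $\mathcal Z$. □

## 5 Failure for special data

The next theorem shows that the restriction on $A$ cannot be replaced by a random starting point or by a rule for breaking ties. The behavior resembles Powell's cycling of coordinate descent [13]. Unlike the oscillation in [17], it involves no choice among minimizers or singular vectors.

**Theorem 5** *Let $\ell=1$ and $(n_1,\dots,n_6)=(2,1,2,2,2,1)$. There are $A\succ0$ and a nonempty open set of starting points for which every step of Algorithm 1 is uniquely determined and $\{X^{(k)}\}$ has exactly two accumulation points. Both satisfy the gap condition in (2), and neither is a KKT point.*

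*Proof* We begin with an auxiliary problem on four circles, with blocks $x_j=[\cos\theta_j;\sin\theta_j]$. Its matrix has blocks
$$B_{jj}=\mathrm{diag}(1-2\alpha,\,0),\qquad B_{jk}=\mathrm{diag}(\alpha/3,\,\kappa_{jk})\quad(j\ne k),$$
where $\alpha>0$, $\kappa_{jk}=\kappa_{kj}$, and
$$\kappa_{12}=\kappa_{13}=\kappa_{23}=t^4,\qquad\kappa_{34}=2t^5,\qquad\kappa_{14}=-3t^5,\qquad\kappa_{24}=0 .$$
At $\theta=0$ we have $E_j=\mathrm{diag}(1,0)$ and $\Gamma_j=\alpha$. So near $0$ the steps are unique and smooth, and step $j$ is
$$\theta_j\leftarrow\alpha\theta_j+\sum_{k\ne j}\kappa_{jk}\theta_k+O(\|\theta\|^2).$$
The Jacobian of the sweep at $0$ is $J_\alpha=(I-L)^{-1}(\alpha I+L^T)$, where $L$ is the strictly lower triangular part of $[\kappa_{jk}]$.

Expanding the determinant gives
$$\det(\lambda I-J_0)=\det(\lambda I-\lambda L-L^T)=\lambda\big[\lambda^3+O(t^8)\lambda^2-(t^{12}+O(t^{14}))\lambda+6t^{18}\big].$$
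Substitute $\lambda=t^6\mu$ and divide the bracket by $t^{18}$. As $t\to0$ it tends to $\mu^3-\mu+6$, whose roots are $-2$ and $1\pm\mathrm i\sqrt2$. So for a small fixed $t>0$, the matrix $J_0$ has a simple eigenvalue $-\rho\in(-1,0)$ that strictly dominates the others in modulus.

Let $v$ be a corresponding eigenvector. The trailing $3\times3$ minor of $\lambda I-\lambda L-L^T$ is $\lambda^2(\lambda-\kappa_{23}^2-\kappa_{34}^2)$, which is nonzero at $\lambda=-\rho$. Hence $v_1\ne0$. The first row then shows that $v_j\ne0$ for some $j\ge2$, which we fix. These properties persist for $J_\alpha$ with small $\alpha>0$. We fix such an $\alpha$ and keep the names $\rho$ and $v$.

Write $\theta=\zeta v+w$, with $w$ in the complementary invariant subspace of $J_\alpha$. On that subspace choose a norm $|\cdot|_*$ in which $J_\alpha$ has norm less than $\rho$. For any $\epsilon>0$ and all sufficiently small $\epsilon'>0$, the sweep maps the open set
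$$\mathcal K=\{\theta\mid0<|\zeta|<\epsilon',\ |w|_*<\epsilon|\zeta|\}$$
into itself, with new coordinate $\zeta'=-\rho\zeta+O(\zeta^2)$. Orbits in $\mathcal K$ tend to $0$, and the sign of $\zeta$ alternates.

Now add two scalar blocks $s_1,s_2\in\{\pm1\}$, and order the six blocks as $x_1,s_1,x_2,x_3,x_4,s_2$. Add to the objective the bilinear terms
$$2s_1(z+y)+2s_2(z-y),\qquad y=-\frac{\sin\theta_1}{\sqrt\rho\,v_1},\qquad z=-\frac{\sin\theta_j}{v_j}.$$
Start with $\theta\in\mathcal K$ and $s_1=s_2=\mathrm{sign}\,\zeta$. This is an open subset of $\mathcal M$. For small $\epsilon$ and $\epsilon'\le\epsilon$, a sweep runs as follows, with primes denoting updated values.

- The added terms act on $x_1$ through $s_1-s_2=0$. So $x_1$ moves exactly as in the auxiliary problem.
- The block $s_1$ becomes the sign of $z+y'=(-1+\sqrt\rho+O(\epsilon))\zeta$. So it changes sign.
- The added terms act on $x_j$ through $s_1'+s_2=0$. So $x_2,x_3,x_4$ move exactly as in the auxiliary problem.
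- The block $s_2$ becomes the sign of $z'-y'=(\rho-\sqrt\rho+O(\epsilon))\zeta$. So it changes sign.

Every step is unique, and the sweep ends with $\theta'\in\mathcal K$ and $s_1'=s_2'=\mathrm{sign}\,\zeta'$. By induction, the accumulation points are $\theta=0$, $s_1=s_2=\pm1$.

At these points $\partial f/\partial\theta_j=\mp4/v_j\ne0$, so neither is a KKT point. Each $2\times2$ matrix $E_i$ there has diagonal $(1,0)$, so its gap is at least one. Finally, adding a multiple of the identity makes $A$ positive definite and changes no step. □

Of the three assumptions of [10, Theorem 7], only the rank condition fails in this example, and only in the two scalar blocks.

## 6 A safeguarded SCF iteration

For arbitrary $A$ the iteration must be changed. A proximal term, as in [4, 17], yields convergence to a KKT point. To obtain an SCF point we also keep trying the original step, against a threshold that tends to zero logarithmically.

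Put $\beta=1+\max_i\|A_{ii}\|_2$ and
$$\tau_k=1/\log\big(\mathrm e+1/\|g(X^{(k)})\|\big),$$
with $\tau_k=0$ if $g(X^{(k)})=0$. During sweep $k$, a replacement of $X_i$ by $Y_i$ is *acceptable* if it increases $f$ by more than $\tau_k\|Y_i-X_i\|^2$.

> **Algorithm 2** (safeguarded SCF iteration). For $k=0,1,\dots$ and $i=1,\dots,m$, with $X$ denoting the current point:
>
> (a) Compute step $i$ of Algorithm 1. If it is acceptable, take it and skip (b) and (c).
>
> (b) Compute an orthogonal $Q$ with $Q^T\Gamma_i(X)\succeq0$. Replace $X_i$ by $X_iQ$ if this is acceptable.
>
> (c) Replace $X_i$ by an orthonormal polar factor of $A_iX+\beta X_i$.

We need the Łojasiewicz inequality [8]. Since $f$ is analytic and $\mathcal M$ is compact, for each value $f_*$ there are $c>0$ and $\vartheta\in(0,1)$ such that
$$\|g(X)\|\ge c\,|f(X)-f_*|^\vartheta\tag{10}$$
whenever $f(X)$ is sufficiently close to $f_*$. The passage from (10) to finite length follows the method of [1].

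**Theorem 6** *For every symmetric $A$ and every $X^{(0)}\in\mathcal M$, any sequence generated by Algorithm 2 has finite length and converges to an SCF point. If the limit satisfies (2), then all sufficiently late sweeps are sweeps of Algorithm 1.*

*Proof* Consider a move (c), with displacement $\Delta$. The polar factor maximizes the inner product with $A_iX+\beta X_i$, and $2\langle\Delta,X_i\rangle=-\|\Delta\|^2$. So the gain is
$$2\langle\Delta,A_iX\rangle+\langle\Delta,A_{ii}\Delta\rangle\ge(\beta-\|A_{ii}\|_2)\|\Delta\|^2\ge\|\Delta\|^2 .$$
Also $A_iX=X_i(P-\beta I)+\Delta P$, where the symmetric polar factor $P$ is uniformly bounded. Hence $\|g_i(X)\|=O(\|\Delta\|)$.

Let $\delta_k^2$ be the sum of the squared lengths of the at most $2m$ moves in sweep $k$. Each block makes a move (a) or (c), and $\tau_k\le1$. By (3) and the Lipschitz continuity of $g$, there is $c_2$ such that
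$$f_{k+1}-f_k\ge\tau_k\delta_k^2,\qquad\|g(X^{(k)})\|\le c_2\delta_k,\tag{11}$$
where $f_k=f(X^{(k)})$. Moreover, every nonzero move strictly increases $f$.

Let $f_*=\lim f_k$ and $e_k=f_*-f_k$. If some $e_k=0$, all later moves vanish. Otherwise choose $a>1$ with $b:=a\vartheta<1$. On bounded sets of $t>0$, the function $t/\log(\mathrm e+1/t)$ is at least a positive multiple of $t^a$. So (10) and (11) give
$$e_k-e_{k+1}\ge c_3e_k^{\,b}\delta_k$$
for large $k$ and some $c_3>0$. By concavity,
$$c_3(1-b)\,\delta_k\le e_k^{1-b}-e_{k+1}^{1-b}.$$
In both cases $\sum\delta_k<\infty$. The iterates and all intermediate points therefore converge to one point $X$. By (11), $g(X^{(k)})\to0$, so $\tau_k\to0$.

The gains of all candidates computed in (a) and (b) tend to zero. For accepted candidates this follows from the convergence of $f_k$. For rejected ones, the gain lies in $[0,4\ell\tau_k]$. By (3), candidate (a) gains at least $\eta_i$, so $\eta_i(X)=0$.

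If (a) is accepted infinitely often for block $i$, then $\Gamma_i(X)\succeq0$ by continuity. Otherwise (b) is computed infinitely often. Its gain is $2(\|\Gamma_i\|_{\mathrm{tr}}-\mathrm{tr}\,\Gamma_i)$, where $\|\cdot\|_{\mathrm{tr}}$ is the sum of the singular values. This quantity must vanish at $X$, which again means $\Gamma_i(X)\succeq0$. Thus $X$ is an SCF point.

Finally, suppose that (2) holds at $X$. Then $X\in\Omega_i$, and the matrices $\Sigma_i$ of the candidates (a) tend to $\Gamma_i(X)\succ0$. By (3) and $\tau_k\to0$, every late candidate (a) is either acceptable or equal to the current block. In the latter case the current point satisfies $\Gamma_i\succ0$ and
$$A_iX+\beta X_i=X_i(X_i^TA_{ii}X_i+\Gamma_i+\beta I),$$
with a positive definite last factor. So (b) and (c) leave the block unchanged, as Algorithm 1 would. □

## 7 Concluding remarks

For generic symmetric matrices, and for $SS^T$ with $S$ generic and at least $4m\ell^2$ columns, the basic SCF iteration converges linearly with no assumption on its starting point or accumulation points. For special matrices it can miss the KKT set from an open set of starting points. Algorithm 2 restores convergence to an SCF point for every matrix.

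Our results assume exact eigenspaces, do not estimate $\rho$ or $C$, and do not assert that the limit is a global maximizer. Theorem 4 covers $A=SS^T$ only for $p\ge n$. We have not proved generic convergence of the unmodified iteration for $p<\min\{n,4m\ell^2\}$, or within the class of matrices with zero diagonal blocks. Theorem 6 does apply to these cases.
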